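# Total Variation Is the Asymptotically Optimal Convex Regularizer for Periodic Random Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a periodic random spline, such as a compound-Poisson process, from linear measurements in Gaussian noise of level $\sigma$. For Gaussian signals, quadratic regularization is known to yield the minimum mean-square error (MMSE) estimator. We prove a counterpart for sparse signals and total-variation (TV) regularization. The whitening operator has order $\gamma\in(d/2,d/2+2)$ on the $d$-dimensional torus, and the measurements resolve the signal down to the noise level. As $\sigma\to0$, every nonexpansive estimator has a mean-square error of at least $(\kappa-o(1))\sigma^2\log(1/\sigma)$ per knot. This covers the fit produced by any convex regularizer, even one designed with full knowledge of the signal model. TV regularization attains the bound with the same constant $\kappa$, under a moment condition on the spline. The constant depends only on $d$ and $\gamma$, and equals $2$ when $d=\gamma=1$. Since the MMSE is $O(\sigma^2)$, TV loses a logarithmic factor, and no convex regularizer reduces this loss at leading order.

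## I. Introduction

We wish to recover a periodic continuous-domain signal $s$ from the data $\mathbf y=\boldsymbol\nu(s)+\sigma\boldsymbol\epsilon\in\mathbb R^M$, where $\boldsymbol\nu$ is linear and $\boldsymbol\epsilon$ is a standard Gaussian vector. A variational method returns

$$f_R\in\arg\min_f\Big(\tfrac12|\mathbf y-\boldsymbol\nu(f)|_2^2+R(f)\Big).\tag{1}$$

Given a stochastic model for $s$, we ask which convex functional $R$ has the smallest mean-square error (MSE), and how far this error is from the MMSE.

### A. Gaussian vs. Sparse Signals

Badoual, Fageot, and Unser [1] answered both questions for periodic Gaussian processes. If $\mathrm L$ is invertible and $\mathrm Ls$ is a Gaussian white noise, then $R(f)=\frac{\sigma^2}2\|\mathrm Lf\|_{L_2}^2$ gives the MMSE estimator. They observed that no comparable link is available for sparse models, and left open how closely TV estimators approach the MMSE [1, Section VI-B].

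In the basic sparse model, $\mathrm Ls$ is a random finite sum of Dirac impulses, so that $s$ is a random spline [2]. The usual regularizer is then the total variation $\|\mathrm Lf\|_{\mathcal M}$, because it produces splines with adaptive knots [3], [4]. That argument concerns the form of the solution and says nothing about its error. We show that the same choice is also the best convex one in the mean-square sense.

### B. A First Example

Let $(\mathrm D+\mathrm I)s$ be a compound-Poisson noise on the circle, with rate $\varrho$ and Gaussian amplitudes. We observe the averages of $s$ over $M$ equal cells, each with noise variance $\sigma_0^2$. Our results give, as $M\to\infty$,

$$\inf_{R\text{ convex}}\mathrm{MSE}(f_R)\sim\mathrm{MSE}(f_{\rm TV})\sim\varrho\,\sigma_0^2\,\frac{\log M}M,\qquad \mathrm{MMSE}=O\Big(\frac1M\Big).$$

The competing regularizers need not be separable, homogeneous, or shift-invariant. They may depend on $M$, $\sigma_0$, and the law of $s$.

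### C. Related Works

*a) Estimation of sparse processes:* TV and MMSE estimators are compared numerically in [5], [6]. Nguyen, Bostan, and Unser [7] learned convex penalties that outperform TV and almost reach the MMSE on discrete compound-Poisson signals, at the noise levels they tested. Our results show that neither feature persists in the continuous-domain, low-noise limit. Gribonval [8] showed that an MMSE denoiser always solves a problem of the form (1), with a regularizer that may be nonconvex.

*b) Risk of TV estimators:* For discrete splines, bounds that are parametric up to logarithms are proved in [9]–[11]. Guntuboyina *et al.* [10, Lemma 2.4] also show that the logarithm is unavoidable for the constrained first-order estimator. The connection between the risk of a given regularizer and Gaussian distances to cones is developed in [12], [13]. These works analyze a prescribed estimator and do not exclude a better convex one.

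*c) Optimal convex regularizers:* Celentano and Montanari [14] and Tan, Yang, and Rush [15] prove lower bounds over classes of convex penalties, for scalar priors and large random designs. Traonmilin, Gribonval, and Vaiter [16] show that the $\ell_1$-norm is the best convex regularizer for sparse vectors, according to criteria based on restricted isometries. They leave the off-the-grid setting open. We know of no earlier result that identifies the best convex regularizer, in MSE, for a sparse continuous-domain process.

### D. Outline and Main Contributions

Section II describes the model, and Section III constructs the constant $\kappa$. Section IV contains the main results: a lower bound for all nonexpansive estimators (Theorem 1), the matching bound for TV (Theorem 2), and the resulting optimality statement (Theorem 3). Section V discusses their scope. The proofs are in the Appendix.

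The lower bound rests on a variance inequality for nonexpansive maps (Proposition 2). The upper bound borrows dual certificates from [17], [18] and the removal of a low-dimensional part of the noise from [9], [11]. Its sharp constant comes from a multiscale decomposition of the estimate around each knot. Propositions 3 and 4 use classical arguments and are included for comparison.

## II. Mathematical Background for Periodic Signals

We work with real functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\|\cdot\|$ for the $L_2$-norm, $\|\cdot\|_{\mathcal M}$ for the total-variation norm of a measure, and $\delta_t$ for the Dirac mass at $t$. For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm.

### A. Operators and Random Splines

Let $\mathrm L$ be a real, linear, shift-invariant operator whose frequency response never vanishes and satisfies

$$\lim_{|k|\to\infty}\frac{|\widehat L[k]|}{|2\pi k|_2^{\gamma}}=1,\qquad H:=\gamma-\frac d2\in(0,2).\tag{2}$$

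Examples are $\mathrm D+\mathrm I$ and $(\mathrm D+\mathrm I)^2$ on the circle, $\mathrm I-\nabla^2$ for $d\le3$, and fractional operators. Null spaces are addressed in Section V-B. We set

$$\rho_t=\mathrm L^{-1}\delta_t\in L_2,\qquad \|m\|_{\mathrm L}=\|\mathrm L^{-1}m\|.$$

By Parseval's relation, $\|\rho_t-\rho_{t'}\|\le C|t-t'|^{H/2}$.

A *periodic $\mathrm L$-spline* is a function $s=\sum_{i=1}^Ka_i\rho_{\tau_i}$ with nonzero amplitudes and distinct knots. We write $A=\sum_i|a_i|$ and $\Delta=\min_{i\ne i'}|\tau_i-\tau_{i'}|$, with $\Delta=1$ if $K\le1$.

**Definition 1.** A random spline is *diffuse* if, given $K$ and the amplitudes, its knot vector has a lower semicontinuous density on $(\mathbb T^d)^K$.

The main example is the *compound-Poisson process*. There, $K$ is Poisson, the knots are uniform, the amplitudes are identically distributed, and all these variables are independent.

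### B. Measurement Model

The linear map $\boldsymbol\nu$ may depend on $\sigma$. It satisfies $\boldsymbol\nu(\mathrm L^{-1}m)=\int\boldsymbol\nu(\rho_t)\,m(\mathrm dt)$ for every finite measure $m$. The noise is independent of $s$.

**Definition 2.** The measurements are *resolving* if there are linear isometries $\mathrm S:\mathbb R^M\to L_2$ and constants $C,c>0$, independent of $\sigma$, such that

$$\|\mathrm S\boldsymbol\nu(\rho_t)-\rho_t\|\le C\sigma,\qquad|\boldsymbol\nu(\rho_t)-\boldsymbol\nu(\rho_{t'})|_2\le C|t-t'|^c,\qquad M\le C\sigma^{-C}.$$

We assume this throughout and write $\mathrm P=\mathrm S\boldsymbol\nu$. The following schemes are resolving.

- *Fourier sampling.* We measure the coefficients in the real Fourier basis up to a frequency $N_\sigma\in[\sigma^{-1/H},\sigma^{-C}]$. The truncation error is $O(N_\sigma^{-H})$.
- *Point sampling, for $\gamma>d$.* We sample on a regular grid of odd side, with fixed noise variance $\sigma_0^2$, and divide the data by $\sqrt M$. Then $\sigma=\sigma_0/\sqrt M$ and $\mathrm P$ is trigonometric interpolation, whose error is $O(M^{-H/d})=O(\sigma)$.
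- *Cell averages, for $d=\gamma=1$.* With the same normalization, $\mathrm P$ is the projection on step functions, whose error is $O(M^{-1/2})$.

### C. Convex Regularizers and Nonexpansive Estimators

An estimator $T:\mathbb R^M\to L_2$ is *nonexpansive* if $\|T(\mathbf y)-T(\mathbf y')\|\le|\mathbf y-\mathbf y'|_2$. Its error is $\mathrm{MSE}(T)=\mathbb E\|T(\mathbf y)-s\|^2$.

Let $R$ be a proper convex functional for which (1) has a solution for every $\mathbf y$. Solutions are always selected measurably. Optimality gives, for all $f$,

$$\langle\mathbf y-\boldsymbol\nu(f_R),\boldsymbol\nu(f-f_R)\rangle\le R(f)-R(f_R).\tag{3}$$

Adding (3) for two data vectors shows that the *fit* $\tilde s_R=\mathrm Pf_R$ is nonexpansive. The nonexpansive class also contains estimators that are not variational, such as general $1$-Lipschitz neural networks.

## III. The Cost of a Knot

A compactly supported measure on $\mathbb R^d$ is *balanced* if it annihilates affine functions. Since $0<H<2$, such a measure has a finite norm

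$$\|m\|_*^2=\int_{\mathbb R^d}|\widehat m(\xi)|^2\,|2\pi\xi|_2^{-2\gamma}\,\mathrm d\xi.$$

For a finite positive measure $\mu$, let $m_\mu=\int(\delta_u-\delta_0)\,\mu(\mathrm du)$. For a compact set $U\not\ni0$, define the cone

$$\mathcal C(U)=\Big\{m_\mu:\ \mu\ge0\text{ is supported in }U,\ \int u\,\mu(\mathrm du)=0\Big\}.$$

Its elements are the ways of spreading a knot without changing its mass or its barycenter.

The *statistical dimension* of a finite-dimensional closed convex cone is the mean squared norm of the projection of a standard Gaussian vector on it [13]. For finite $U$, let $\mathfrak d(U)$ be the statistical dimension of $\mathcal C(U)$ for the norm $\|\cdot\|_*$. It is invariant under dilations of $U$. We set

$$Q_{p,q}=\{2^{-q}\le|u|\le2^{-p}\},\qquad\mathfrak d_p=\sup_l\mathfrak d\big(Q_{0,p}\cap2^{-l}\mathbb Z^d\big).$$

**Proposition 1.** *The limit*

$$\kappa=\kappa_{d,\gamma}=\lim_{p\to\infty}\frac{\mathfrak d_p}{pH\log2}\tag{4}$$

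*exists in $(0,\infty)$, and $\kappa_{1,1}=2$. Moreover, for every $\eta>0$ and all large $p$, there is a set $U_p=-U_p\subset Q_{0,p}$ with at most $C_\eta p$ points such that $\mathfrak d(U_p)\ge(\kappa-\eta)pH\log2$.*

A spreading of width $2^{-p}$ is visible above the noise when $2^{-pH}\ge\sigma$. Each knot should therefore cost $\kappa\log(1/\sigma)$ noise dimensions to an estimator that cannot rule out such spreadings. The next section shows that no nonexpansive estimator can.

## IV. Optimality of TV Regularization

### A. Lower Bound for Nonexpansive Estimators

**Theorem 1.** *Let $s$ be a diffuse random spline. Every family $(T_\sigma)$ of nonexpansive estimators satisfies*

$$\liminf_{\sigma\to0}\frac{\mathrm{MSE}(T_\sigma)}{\sigma^2\log(1/\sigma)}\ge\kappa\,\mathbb E[K].\tag{5}$$

*In particular, (5) holds for the fits $\tilde s_{R_\sigma}$ of arbitrary convex regularizers. If the measurement functions are orthonormal in $L_2$, it also holds for the minimizers $f_{R_\sigma}$.*

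The proof is in Appendix D. It conditions on $K$ and the amplitudes, so the bound persists when these are revealed to the estimator. The key step is the following statement.

**Proposition 2.** *Let $\mathcal V$ be a finite-dimensional subspace of $L_2$, $Z$ a standard Gaussian vector in $\mathcal V$, and $\Phi:\mathcal V\to L_2$ a nonexpansive map. Set $e(f)=\Phi(f+\sigma Z)-f$. For $f,f'\in\mathcal V$ and $\xi=f'-f$, define*

$$\Gamma(f,f')=\int_0^1\langle\sigma Z-e(f+t\xi),\xi\rangle\,\mathrm dt.$$

*Then $\Gamma(f',f)=-\Gamma(f,f')$, and*

$$\langle e(f),\xi\rangle\ge\sigma\langle Z,\xi\rangle-\Gamma(f,f'),\qquad\operatorname{Var}\Gamma(f,f')\le2\sigma^2\,\mathbb E\langle e(f)-e(f'),\xi\rangle.\tag{6}$$

The proof is in Appendix C. We apply it to pairs of splines that differ by the position of one knot. The offset $\Gamma$ is then nearly deterministic, and antisymmetry cancels its mean when we average over the knots. Consequently, the error must follow the noise along every direction in which a knot can move.

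### B. Error of the TV Estimator

We denote by $f_{\rm TV}$ any solution of (1) for

$$R(f)=\lambda\|\mathrm Lf\|_{\mathcal M},\qquad\lambda=\frac{\sigma}{\log\log(1/\sigma)},\tag{7}$$

and we set $\tilde s_{\rm TV}=\mathrm Pf_{\rm TV}$. A solution exists by weak-$*$ compactness. The weight $\lambda$ does not depend on the law of the signal.

**Theorem 2.** *For every fixed spline $s$ with $K$ knots,*

$$\limsup_{\sigma\to0}\frac{\mathbb E\|f_{\rm TV}-s\|^2}{\sigma^2\log(1/\sigma)}\le\kappa K.\tag{8}$$

*Moreover, there are constants $C,\sigma_1>0$, independent of $s$, such that for $\sigma\le\sigma_1$,*

$$\mathbb E\|f_{\rm TV}-s\|^2\le C(1+K+A)^2\sigma^2\log(1/\sigma)+C\min\big(\lambda A,\ \lambda^2K^2\Delta^{-2H}\big)\tag{9}$$

*and $\mathbb E\|f_{\rm TV}-\tilde s_{\rm TV}\|^2\le C(1+A)^2\sigma^2$.*

The proof is in Appendix E. Combining the two theorems gives our main result.

**Theorem 3.** *Let $s$ be a diffuse random spline with $\mathbb E[K]>0$ and $\mathbb E[A^2]<\infty$. Assume that $\mathbb E[K^2\Delta^{-2H}]<\infty$, or that $s$ is compound-Poisson and $\gamma\le d$. Then, as $\sigma\to0$,*

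$$\inf_{T\text{ nonexpansive}}\mathrm{MSE}(T)\ \sim\inf_{R\text{ convex}}\mathrm{MSE}(\tilde s_R)\ \sim\ \mathrm{MSE}(f_{\rm TV})\ \sim\ \kappa\,\mathbb E[K]\,\sigma^2\log\frac1\sigma.\tag{10}$$

*For orthonormal measurement functions, $\tilde s_R$ may be replaced by $f_R$.*

The proof is in Appendix F.

### C. Comparison with the MMSE Estimator

Let $\Xi=2+K+\Delta^{-1}+\max_i(|a_i|+|a_i|^{-1})$, where the maximum is zero if $K=0$.

**Proposition 3.** *If $\mathbb E[A^2+K\log\Xi]<\infty$, then the MMSE is $O(\sigma^2)$.*

The hypothesis holds, for instance, for compound-Poisson processes with Gaussian amplitudes. This rate is familiar from parametric estimation [19], and the proof in Appendix G is a model-selection argument in the manner of [20].

Under the hypotheses of Theorem 3 and Proposition 3, the ratio $\mathrm{MSE}(f_{\rm TV})/\mathrm{MMSE}$ grows at least like $\log(1/\sigma)$. To leading order, all of this gap is due to convexity.

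## V. Discussion

### A. Comparison with the Gaussian Case

- For Gaussian innovations, the best convex regularizer is a multiple of $\|\mathrm Lf\|^2$ with weight of order $\sigma^2$, and it reaches the MMSE exactly [1].
- For impulsive innovations, $\|\mathrm Lf\|_{\mathcal M}$ with a weight slightly below $\sigma$ is asymptotically best, and it does not reach the MMSE.
- The Gaussian bridges of [1] still govern the sparse problem. The correlation of the noise with $\rho_t$ is such a bridge, and $\kappa$ is determined by its behavior near a point.

### B. Null Spaces and Blurred Measurements

Suppose that the null space of $\mathrm L$ consists of the constants, as for $\mathrm D$, $\mathrm D^2$, and $\nabla^2$, and that $\mathrm P1=1$. Define $\rho_t$ and $\|\cdot\|_{\mathrm L}$ after replacing $\widehat L[0]$ by $1$. The splines are then $c+\sum_ia_i\rho_{\tau_i}$ with $\sum_ia_i=0$.

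Theorems 1 and 2 remain valid, with the original operator in (7) and with $c$ counted among the conditioning variables in Definition 1. Indeed, the proof of Theorem 1 moves only the knots. In the proof of Theorem 2, the constant part of the error $e$ belongs to the low-frequency term of (20), and only the inequality $\|\mathrm Le\|_{\mathrm L}\le\|e\|$ is used. This covers the classical total variation of step signals, with $\kappa=2$.

If the measurements act on a blurred signal $\mathrm Gs$ and $\mathrm L\mathrm G^{-1}$ satisfies (2), the results apply to the estimation of $\mathrm Gs$.

### C. Range of Validity

The condition $H>0$ ensures that splines are square-integrable. Above the other endpoint, the logarithm disappears.

**Proposition 4.** *Let $H>2$, and use Fourier sampling with $\lambda=\sigma$. Then $\mathbb E\|f_{\rm TV}-s\|^2=O(\sigma^2)$ for every fixed nonzero spline.*

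The proof is in Appendix H.

We do not treat $H=2$ or innovations with infinitely many impulses. For compound-Poisson processes with $\gamma>d$, Theorems 1 and 2 apply, and (10) holds after conditioning on $\Delta>\Delta_0$ for any small $\Delta_0>0$. We do not claim (10) without this conditioning, because the last term of (9) is then no longer negligible. Finally, the leading term exceeds $\sigma^2$ only by a logarithm, so our results are compatible with the gains at moderate noise reported in [7].

## VI. Conclusion

We have determined the leading term of the smallest MSE that a convex regularizer, or any nonexpansive estimator, can achieve on periodic random splines. TV regularization attains it with a weight that depends only on the noise level. This gives TV a precise statistical justification for sparse signals. It also shows that a denoiser must give up nonexpansiveness to approach the MMSE at low noise.

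## Appendix

We use the notation

$$n=\log(1/\sigma),\quad J=\lceil\log^2n\rceil,\quad j_*=\Big\lceil\frac n{H\log2}\Big\rceil,\quad r_j=2^{-j},\quad Q_j=\{|u|\le r_j\},\quad\theta=\tfrac12\min(H,2-H).$$

Thus $r_{j_*}^H\asymp\sigma$, and $2^{-cJ}$ is smaller than any fixed power of $1/n$. On the torus, we use scales $j\ge3$ and identify cubes with their images.

We realize the noise through a Gaussian white noise $W$ on $L_2$, by $\langle\boldsymbol\epsilon,\mathbf x\rangle=W(\mathrm S\mathbf x)$. We use Gaussian concentration, Dudley's entropy bound, and the Gaussian Poincaré inequality $\operatorname{Var}g(Z)\le\mathbb E|\nabla g(Z)|_2^2$ [21].

### A. Multiscale Estimates

A *block at scale $j$* is a balanced measure $m$ supported in a translate of $Q_j$. Its *size* is $r_j^H\|m\|_{\mathcal M}$.

**Lemma 1.** *Blocks $m,m'$ at scales $j,l$ with sizes $\alpha,\alpha'$ satisfy $|\langle m,m'\rangle|\le C\alpha\alpha'2^{-\theta|j-l|}$, for the inner products of both $\|\cdot\|_*$ and $\|\cdot\|_{\mathrm L}$. Also, $|\langle\pi,m\rangle_{\mathrm L}|\le C\|\pi\|_{\mathcal M}\,\alpha\,2^{-\theta j}$ for every measure $\pi$ on $\mathbb T^d$.*

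*Proof.* We have $|\widehat m(\xi)|\le C\alpha r_j^{-H}\min(1,r_j^2|\xi|^2)$. Since $0<H\pm\theta<2$, the Sobolev norms of $m$ of order $-\gamma\pm\theta$ are at most $C\alpha r_j^{\mp\theta}$ (on $\mathbb R^d$, we use homogeneous norms). The norm of $\pi$ of order $-\gamma+\theta$ is at most $C\|\pi\|_{\mathcal M}$. Both claims follow from the Cauchy–Schwarz inequality. ∎

Let $\mu\ge0$ be supported in $Q_p$, and let $(\mathbf e_l)$ be the canonical basis of $\mathbb R^d$. For $j\ge p$, set

$$g_j=r_j^{-1}\int_{Q_j}u\,\mu(\mathrm du),\qquad\pi_j=\sum_{l=1}^d\frac{g_{j,l}}2\big(\delta_{r_j\mathbf e_l}-\delta_{-r_j\mathbf e_l}\big),$$

$$\alpha_j=r_j^H\Big(\mu(Q_j\setminus Q_{j+1})+\sum_l|g_{j,l}|\Big),\qquad m_j=m_{\mu|_{Q_j\setminus Q_{j+1}}}-\pi_j+\pi_{j+1},\qquad\pi_j^+=m_{|\pi_j|}.$$

The measure $\pi_j$ has zero mass and the same first moment as $\mu|_{Q_j}$. Hence $m_j$ and $\pi_j^+$ are blocks at scale $j$, of size at most $C\alpha_j$. Telescoping gives

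$$m_\mu=\pi_p+\sum_{j\ge p}m_j,\qquad m^{h,q}:=\pi_h^++\sum_{j=h}^{q-1}m_j+\pi_q^+\in\mathcal C(Q_{h,q})\quad(p\le h<q).\tag{11}$$

The series converges in total variation because $\mu(Q_j\setminus\{0\})\to0$. For the inclusion, note that $m^{h,q}$ is balanced and equals $m_{\mu'}$ with

$$\mu'=\mu|_{Q_h\setminus Q_q}+(|\pi_h|-\pi_h)+(|\pi_q|+\pi_q)\ge0.$$

**Lemma 2.** *There are smooth functions $\varphi_j$ supported in $Q_{j-1}$ such that*

$$\varphi_j(0)=0,\qquad|\varphi_j|\le Cr_j^H,\qquad\alpha_j\le\int\varphi_j\,\mathrm d\mu,\qquad\sum_j\langle m,\varphi_j\rangle^2\le C\|m\|_{\mathrm L}^2$$

*for every measure $m$ on $\mathbb T^d$. The last bound also holds with $\|m\|_*$ for balanced $m$ on $\mathbb R^d$. In particular, for either norm,*

$$m_\mu\in\mathcal C(Q_{p,q})\quad\Longrightarrow\quad m_\mu=\sum_{j=p}^qm_j\ \text{ and }\ \sum_j\alpha_j^2\le C\|m_\mu\|^2.\tag{12}$$

*Proof.* For each $\varepsilon\in\{\pm1\}^d$, fix a smooth $\psi_\varepsilon$ supported in $(-2,2)^d$ with the following properties: $\psi_\varepsilon(0)=0$; $\psi_\varepsilon(u)\ge\varepsilon\cdot u+\mathbf 1_{|u|>1/2}$ for $|u|\le1$; and $\psi_\varepsilon\ge0$ elsewhere. Take $\varphi_j=r_j^H\psi_\varepsilon(\cdot/r_j)$, where $\varepsilon$ is the sign vector of $g_j$. The first three claims are immediate.

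The Sobolev norms of $\varphi_j$ of order $\gamma\pm\theta$ are at most $Cr_j^{\mp\theta}$. At order $\gamma$, the Gram matrix of the $\varphi_j$ therefore has entries $O(2^{-\theta|j-l|})$ and is bounded on $\ell_2$. The fourth claim follows by duality. For (12), observe that $\pi_p=0$ and $\int\varphi_j\,\mathrm d\mu=\langle m_\mu,\varphi_j\rangle$. ∎

**Lemma 3.** *Fix $K$ and $\Delta_0>0$. As $p\to\infty$,*

$$\Big\|\sum_{i=1}^Km_i(\cdot-\tau_i)\Big\|_{\mathrm L}^2=(1+o(1))\sum_{i=1}^K\|m_i\|_*^2,$$

*uniformly over knots with $\Delta\ge\Delta_0$ and balanced measures $m_i$ supported in $Q_p$. Moreover, the statistical dimension of $\mathcal C(U)$ for $\|\cdot\|_{\mathrm L}$ is $(1+o(1))\mathfrak d(U)$, uniformly over finite $U\subset Q_p\setminus\{0\}$.*

*Proof.* Let $f$ be smooth. Subtracting its affine Taylor polynomial and multiplying by a cutoff at scale $r_p$ gives

$$|\langle m_i,f\rangle|\le Cr_p^{2-H}\|m_i\|_*\max_{2\le l\le\gamma+3}\ \sup_{Q_{p-1}}|\nabla^lf|.\tag{13}$$

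By (13) in each variable, a bilinear form with a smooth kernel contributes $o(1)\|m_i\|_*\|m_{i'}\|_*$.

Let $G$ be the Bessel kernel, with Fourier transform $(1+|2\pi\xi|_2^2)^{-\gamma}$. Away from the origin, it is smooth and its derivatives decay exponentially. Its periodization is thus smooth away from the origin and differs from $G$ by a smooth function near it. The periodic quadratic form with weights $\widehat G(k)$, evaluated at $\sum_im_i(\cdot-\tau_i)$, therefore equals

$$\sum_i\int|\widehat m_i|^2\,\widehat G+o(1)\sum_i\|m_i\|_*^2.$$

Outside a large ball, the ratios of $|\widehat L[k]|^{-2}$ and $|2\pi\xi|_2^{-2\gamma}$ to $\widehat G$ are as close to $1$ as we wish. Inside the ball, (13) gives $|\widehat m_i(\xi)|\le Cr_p^{2-H}|\xi|^2\|m_i\|_*$, so these frequencies contribute $o(1)\sum_i\|m_i\|_*^2$ to each form. This proves the first claim.

The statistical dimension is the second moment of $\sup\{Z(m):m\in\mathcal C(U),\ \|m\|\le1\}$, where $Z$ is the Gaussian linear form with variance $\|m\|^2$. If two norms agree within a factor $1+\eta$, then $(1+\eta)Z_2$ is distributed as $Z_1$ plus an independent centered Gaussian form, and conversely. By Jensen's inequality, the two dimensions agree within a factor $(1+\eta)^4$. ∎

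Let $B(t)=W(\rho_t)$, and let $B^N$ be its part with frequencies $|k|\ge N$. Define

$$\omega_j(\tau)=r_j^{-H}\inf_{\ell\text{ affine}}\ \sup_{u\in Q_j}|B^N(\tau+u)-\ell(u)|,\qquad b=\|B^N\|_{C^{H/4}}.$$

A block of size $\alpha$ in $\tau+Q_j$ satisfies $|\langle m,B^N\rangle|\le\alpha\,\omega_j(\tau)$. Also, $\sum_jr_j^H\omega_j(\tau)\le Cb$.

**Lemma 4.** *We have $\mathbb E[\omega_j(\tau)^2]\le C$ for all $j$, $\tau$, and $N\ge0$. For $N\ge1$, we have $\mathbb E[b]\le CN^{-H/4}$.*

*Proof.* Split $B^N$ into dyadic frequency bands $B_l$. The derivatives of order $i$ of $B_l$ have standard deviation $O(2^{l(i-H)})$. By the Sobolev inequality, their supremum over a cube of side $2^{-l}$ obeys the same bound in every $L_q$-norm of the probability space.

For $l\le j$, Taylor's formula shows that $B_l$ contributes $O(r_j^22^{l(2-H)})$ to $r_j^H\omega_j$. For $l>j$, cover $Q_j$ by $O(2^{(l-j)d})$ such cubes and take $q\ge\max(2,2d/H)$. The contribution is then $O(2^{-lH}2^{(l-j)H/2})$. Both series sum to $O(r_j^H)$.

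Covering the whole torus gives $\mathbb E\|B_l\|_\infty\le C2^{-lH/2}$. Bernstein's inequality then gives $\mathbb E\|B_l\|_{C^{H/4}}\le C2^{-lH/4}$, and we sum over the bands. ∎

### B. Proof of Proposition 1

*Finiteness.* For $m\in\mathcal C(Q_{p_0,p_0+p})$, (12) gives

$$\langle m,B\rangle\le C\|m\|_{\mathrm L}\Big(\sum_{j=p_0}^{p_0+p}\omega_j(0)^2\Big)^{1/2}.$$

Taking $p_0$ large, Lemmas 3 and 4 and dilation invariance yield $\mathfrak d_p\le C(p+1)$.

*Existence of the limit.* Fix $U=Q_{0,q}\cap2^{-l}\mathbb Z^d$ and an integer gap $g\ge1$. Let $U_p$ be the union of the dilates $2^{-i(q+g)}U$ for $0\le i<\lfloor p/(q+g)\rfloor$. Let $m^{(i)}$ be the projection of a common standard Gaussian vector $Z$ on the cone of the $i$th dilate. Then $m=\sum_im^{(i)}$ belongs to $\mathcal C(U_p)$, and $\langle Z,m\rangle_*=\sum_i\|m^{(i)}\|_*^2$. By (12) and Lemma 1,

$$\|m\|_*^2\le(1+C2^{-\theta g})\sum_i\|m^{(i)}\|_*^2,$$

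where $C$ does not depend on $q$, $l$, or $g$. It follows that

$$\mathfrak d_p\ge\mathfrak d(U_p)\ge\Big\lfloor\frac p{q+g}\Big\rfloor\frac{\mathfrak d(U)}{1+C2^{-\theta g}}.\tag{14}$$

Choose $g$ large, then $q$ and $l$ such that $\mathfrak d(U)/(q+g)$ is close to $\limsup\mathfrak d_p/p$. Then (14) proves both the existence of the limit and the claim on $U_p$. A nontrivial cone has dimension at least $1/2$, so (14) also gives $\kappa>0$.

*The case $d=\gamma=1$.* Here $\|m\|_*$ is the $L_2$-norm of the primitive of $m$, which is also defined without the barycenter constraint. On the grid $Q_{0,p}\cap2^{-p}\mathbb Z$, the unconstrained cone is isometric to the product of two copies of $\{x_1\ge\dots\ge x_N\ge0\}$, with $N=2^p$. Each copy has statistical dimension $\frac12\sum_{i\le N}1/i$ [13], so the product has dimension $p\log2+O(1)$. Since $U_p\subset2^{-p-l}\mathbb Z$, we get $\lim\mathfrak d_p/p\le\log2$.

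Conversely, an element $m$ of the unconstrained cone has a first moment of modulus at most $\sqrt2\|m\|_*$. We cancel it with a positive multiple of $\delta_{2^g}-\delta_0$ or $\delta_{-2^g}-\delta_0$. This correction lies in a fixed plane and has norm at most $2^{(1-g)/2}\|m\|_*$. Hence

$$\sqrt{\mathfrak d_{p+g}}\ge\frac{\sqrt{p\log2}-C}{1+2^{(1-g)/2}}.$$

Letting $p$ and then $g$ tend to infinity gives $\lim\mathfrak d_p/p=\log2$. Thus $\kappa=1/H=2$. ∎

### C. Proof of Proposition 2

Exchanging $f$ and $f'$ preserves the segment and reverses $\xi$, which gives the antisymmetry.

The function $v\mapsto\langle\Phi(v),\xi\rangle$ is $\|\xi\|$-Lipschitz. By mollification and uniform convergence, we may assume that it is smooth. Then $g(v)=\langle v-\Phi(v),\xi\rangle$ satisfies $\|\nabla g-\xi\|\le\|\xi\|$, which is equivalent to

$$\|\nabla g\|^2\le2\langle\nabla g,\xi\rangle.$$

Let $G(t)=g(f+t\xi+\sigma Z)$, so that $\Gamma=\int_0^1G$. Since $G'=\langle\nabla g,\xi\rangle\ge0$, we have $G(0)\le\Gamma$. This is the first inequality in (6). Moreover,

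$$\|\nabla_Z\Gamma\|^2\le\sigma^2\int_0^1\|\nabla g\|^2\,\mathrm dt\le2\sigma^2\big(G(1)-G(0)\big)=2\sigma^2\langle e(f)-e(f'),\xi\rangle.$$

The Gaussian Poincaré inequality gives the second one. ∎

### D. Proof of Theorem 1

*Step 1: Reductions.* Fix $K\ge1$ and the amplitudes, and write $s_\tau$ for the spline with knot vector $\tau$. Since $|\boldsymbol\nu(s_\tau)-\mathrm S^*s_\tau|_2\le C\sigma$, the error of $T_\sigma$ differs by $O(\sigma)$ from

$$e_\tau=T_\sigma(\mathrm S^*s_\tau+\sigma\boldsymbol\epsilon)-s_\tau.$$

Proposition 2 applies to $e_\tau$, with $\Phi=T_\sigma\mathrm S^*$, on the span of the range of $\mathrm S$ and any two splines.

Let $\phi\ge0$ be smooth, with compact support in the set of vectors of distinct knots. We shall prove that

$$\mathcal E^2:=\int\phi(\tau)^2\,\mathbb E\|e_\tau\|^2\,\mathrm d\tau\ge(\kappa-o(1))K\sigma^2n\int\phi^2.\tag{15}$$

This suffices. A lower semicontinuous density dominates such functions $\phi^2$ with integral arbitrarily close to $1$, and Fatou's lemma over $K$ and the amplitudes then gives (5). For orthonormal measurement functions, $\|\tilde s_R-s\|\le\|f_R-s\|+C\sigma A$. This transfers the conditional bound, and hence (5), to $f_R$.

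In proving (15), we may assume that $\mathcal E^2\le C\sigma^2n$. Constants may depend on $\phi$, the amplitudes, and the number $\eta>0$ fixed below.

*Step 2: A test vector.* With the sets of Proposition 1, let $U=2^{-J}U_{j_*-2J}$. This symmetric set has $O(n)$ points, all of which satisfy

$$|u|\le2^{-J},\qquad|u|^H\ge c\,\sigma2^{JH}.\tag{16}$$

Let $\tau^{iu}$ be $\tau$ with its $i$th knot moved by $u$. Set $\xi_{iu}=s_{\tau^{iu}}-s_\tau$ and $\phi_{iu}=\phi(\tau^{iu})$. Let

$$v_i=\sum_{u\in U}\frac{\mu_{iu}}{|a_i|}\,\xi_{iu}$$

be the projection of $W$ on the cone of such sums with $\mu_{iu}\ge0$ and $\sum_u\mu_{iu}u=0$. We record three properties.

1. We have $W(v_i)=\|v_i\|^2$. By Lemma 3, the number $\bar{\mathfrak d}=\mathbb E\|v_i\|^2$ satisfies $(\kappa-\eta-o(1))n\le\bar{\mathfrak d}\le Cn$.
2. By (12), $\mu_{iu}\le C|u|^{-H}\|v_i\|$.
3. The coefficients are unique, and their law is determined by $U$ and the Gram matrix of the functions $\rho_u-\rho_0$. Since $\langle\rho_t,\rho_{t'}\rangle$ is an even function of $t-t'$, the mean $\mathbb E\mu_{iu}$ is even in $u$ and independent of $\tau$.

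Our test vector is

$$v=\sigma\sum_{i,u}\frac{\mu_{iu}}{|a_i|}\,\phi_{iu}\,\xi_{iu}.$$

Because $|\phi_{iu}-\phi|\le C|u|$ and $\|\xi_{iu}\|\le C|u|^{H/2}$, Property 2 gives

$$\Big\|v-\sigma\phi\sum_iv_i\Big\|\le C\sigma n\,2^{-J(1-H/2)}\sum_i\|v_i\|.$$

For each $\tau$, this difference lies in a fixed space of dimension $O(n)$, so its pairing with $W$ is also negligible. By Lemma 3, $\|\sum_iv_i\|^2=(1+o(1))\sum_i\|v_i\|^2$ on the support of $\phi$. Therefore, uniformly in $\tau$,

$$\mathbb E\big[2\sigma\phi\,W(v)-\|v\|^2\big]=\sigma^2\big(\phi^2K\bar{\mathfrak d}+o(n)\big).\tag{17}$$

Set $\Gamma_{iu}=\Gamma(s_\tau,s_{\tau^{iu}})$. The coefficients of $v$ are nonnegative, so (6) yields

$$\phi^2\|e_\tau\|^2\ge2\phi\langle e_\tau,v\rangle-\|v\|^2\ge2\sigma\phi\,W(v)-\|v\|^2-2\sigma\sum_{i,u}\frac{\phi\,\phi_{iu}}{|a_i|}\,\mu_{iu}\Gamma_{iu}.\tag{18}$$

*Step 3: The offsets are negligible.* Write

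$$\mathbb E[\mu_{iu}\Gamma_{iu}]=\mathbb E\mu_{iu}\,\mathbb E\Gamma_{iu}+\operatorname{Cov}(\mu_{iu},\Gamma_{iu}).$$

By antisymmetry and the change of variable $\tau\mapsto\tau^{iu}$, the integral $\int\phi\,\phi_{iu}\,\mathbb E\Gamma_{iu}\,\mathrm d\tau$ is odd in $u$. By Property 3, the products of means thus cancel exactly in the integrated sum.

For the covariances, (6) and the same change of variable give

$$\int\phi\,\phi_{iu}\operatorname{Var}\Gamma_{iu}\,\mathrm d\tau\le2\sigma^2\int\phi\,\big\langle\mathbb Ee_\tau,\ \phi_{iu}\xi_{iu}+\phi_{i,-u}\xi_{i,-u}\big\rangle\,\mathrm d\tau\le C\sigma^2\mathcal E\,|u|^H.$$

Here we used $\|\xi_{iu}+\xi_{i,-u}\|\le C|u|^H$, from Lemma 1, and $|u|^{1+H/2}\le|u|^H$.

By the Cauchy–Schwarz inequality, Property 2, and (16), the integrated expectation of the last term of (18) has modulus at most

$$C\sigma^2\sqrt n\sum_{u\in U}\big(\mathcal E|u|^{-H}\big)^{1/2}\le C\sigma^2n^{7/4}2^{-JH/2}=o(\sigma^2).$$

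Together with (17), this proves (15), since $\eta$ is arbitrary. ∎

### E. Proof of Theorem 2

Write

$$\tilde w=\mathrm Lf_{\rm TV},\qquad e=f_{\rm TV}-s,\qquad m=\mathrm Le,\qquad x=\|\mathrm Pe\|,\qquad\Lambda=\lambda/\sigma=1/\log n.$$

In Steps 1–3, the constants do not depend on $s$.

*Step 1: A priori bounds.* From (3) and Definition 2,

$$x^2+\lambda\big(\|\tilde w\|_{\mathcal M}-A\big)\le\sigma W(\mathrm Pe),\qquad\|e-\mathrm Pe\|\le C\sigma\|m\|_{\mathcal M}.\tag{19}$$

For a cutoff $N$, let $X$ be the norm of the projection of $W$ on the frequencies $|k|<N$. Let $Y=\sup_t|W(\mathrm P\rho_t-\rho_t)|$. Then $\mathbb EX^2\le CN^d$, and Dudley's bound gives $\mathbb EY\le C\sigma\sqrt n$. Splitting $W(\mathrm P\rho_t)$ into three terms and integrating against $m$ gives

$$W(\mathrm Pe)\le X\|e\|+\langle m,B^N\rangle+Y\|m\|_{\mathcal M}.\tag{20}$$

Whenever $C\sigma X+b+Y\le\Lambda/2$, (19) and (20) imply

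$$x^2+\lambda\|m\|_{\mathcal M}\le4\lambda A+\sigma^2X^2.\tag{21}$$

First take $N=\sigma^{-1/(2d)}$. By Lemma 4 and Gaussian concentration, (21) gives $\|m\|_{\mathcal M}\le4A+1$ outside an event of probability $O(\exp(-\sigma^{-c}))$. On that event, (19) still gives $\lambda\|m\|_{\mathcal M}\le2\lambda A+\sigma^2|\boldsymbol\epsilon|_2^2$. As $M$ grows at most polynomially,

$$\mathbb E\|m\|_{\mathcal M}^2\le C(1+A)^2.$$

This proves the last claim of the theorem and reduces (8) and (9) to the same bounds for $\mathbb Ex^2$.

The variable $x$ is a $\sigma$-Lipschitz function of $\boldsymbol\epsilon$, so its variance is at most $\sigma^2$. By Chebyshev's inequality,

$$\mathbb P(x\le\bar x)\ge\tfrac12\quad\Longrightarrow\quad(\mathbb Ex^2)^{1/2}\le\bar x+3\sigma.\tag{22}$$

From now on, we take $N=n^{1/(2d)}$.

*Step 2: Decomposition around the knots.* Let $p$ be the smallest integer with $r_p\le\Delta/8$, and let $\varsigma_i$ be the sign of $a_i$. Let $\mu_i$ be the positive part of $\varsigma_i\tilde w$, restricted to $\tau_i+Q_p$. Set

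$$\zeta=\tilde w-\sum_i\varsigma_i\mu_i,\qquad z=\|\zeta\|_{\mathcal M},\qquad z_i=|\zeta|(\tau_i+Q_{p-1}).$$

Then $\sum_iz_i\le z$ and $\|\tilde w\|_{\mathcal M}=\sum_i\|\mu_i\|_{\mathcal M}+z$.

Let $0\le\chi_i\le1$ be a rescaled smooth cutoff that equals $1$ on $\tau_i+Q_{p+1}$ and is supported in $\tau_i+Q_p$. It satisfies $|\langle m,\chi_i\rangle|\le C\Delta^{-H}\|e\|$ and $\varsigma_i\langle m,\chi_i\rangle\le\|\mu_i\|_{\mathcal M}-|a_i|$. Hence

$$\|\tilde w\|_{\mathcal M}-A\ge z-CK\Delta^{-H}\|e\|.\tag{23}$$

Apply (11) to $\mu_i$ with the origin at $\tau_i$, and denote the resulting quantities by $m_{ij}$ and $\alpha_{ij}$. On $\tau_i+Q_{p-1}$, we have $\varsigma_im=\mu_i+\varsigma_i\zeta-|a_i|\delta_{\tau_i}$. Lemma 2 therefore provides numbers $\beta_{ij}\ge0$ such that

$$\alpha_{ij}\le\beta_{ij}+Cr_j^Hz_i,\qquad\sum_j\beta_{ij}^2\le C\|e\|^2.\tag{24}$$

By definition, we also have $\alpha_{ij}\le Cr_j^H\|\tilde w\|_{\mathcal M}$. Finally, the change of mass at the $i$th knot obeys

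$$\big|\,\|\mu_i\|_{\mathcal M}-|a_i|\,\big|\le|\langle m,\chi_i\rangle|+z_i+r_p^{-H}\alpha_{ip}.$$

We collect these changes of mass, the terms $\pi_p$, and $\zeta$ in a single measure $\pi$. This gives

$$m=\pi+\sum_i\varsigma_i\sum_{j\ge p}m_{ij},\qquad\|\pi\|_{\mathcal M}\le C\big(K\Delta^{-H}\|e\|+z\big).\tag{25}$$

*Step 3: Proof of (9).* Define

$$\Omega(l)=\sum_i\Big(\sum_{j=3}^l\omega_j(\tau_i)^2\Big)^{1/2},\qquad\Omega_\infty=\sum_i\sum_{j\ge j_*}r_j^H\omega_j(\tau_i).$$

Let $m^\flat$ be the sum of $\pi$ and of blocks centered at the knots, of sizes $O(\alpha_{ij})$, at scales $j\le l$ or $j\ge j_*$ only. By (24), (25), and the bound $\sum_jr_j^H\omega_j\le Cb$,

$$|\langle m^\flat,B^N\rangle|\le C\big(bK\Delta^{-H}+\Omega(l)\big)\|e\|+Cbz+C\Omega_\infty\|\tilde w\|_{\mathcal M}.\tag{26}$$

By Lemma 4 and Markov's inequality, the following bounds hold together with probability at least $3/4$:

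$$\begin{gathered}X\le Cn^{1/4},\qquad b\le Cn^{-H/(8d)},\qquad Y\le C\sigma\sqrt n,\\ \Omega(j_*)\le CK\sqrt n,\qquad\Omega(2J^2)\le CKJ,\qquad\Omega_\infty\le CK\sigma.\end{gathered}\tag{27}$$

We work on this event. Since $b=o(\Lambda)$, (21) applies and gives

$$x^2\le4\lambda A+C\sigma^2\sqrt n,\qquad\|m\|_{\mathcal M}\le4A+1,\qquad\|e\|\le x+C\sigma(1+A).\tag{28}$$

Insert (20), (23), and (26) into (19), with $m^\flat=m$ and $l=j_*$. The term $C\sigma bz$ is absorbed by $\lambda z$, which leaves

$$x^2\le C\big(\lambda K\Delta^{-H}+\sigma(1+K)\sqrt n\big)\|e\|+C\sigma^2(K+\sqrt n)(1+A).$$

With (28) and (22), this proves (9).

*Step 4: Proof of (8).* The spline is now fixed, constants may depend on it, and $\sigma$ is small enough that $p<J$ and $2J^2<j_*$. Set

$$V=\|e\|+r_J^Hz,\qquad\tilde\alpha_h=\sum_i\sum_{j\ge J}2^{-\theta|j-h|}\alpha_{ij}.$$

By (24) and Young's inequality, $\sum_h\tilde\alpha_h^2\le CV^2$. There is thus an integer $h\in[J^2,2J^2)$ with $\tilde\alpha_h\le CV/J$. Using (11), define

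$$m^\sharp=\sum_i\varsigma_i\,m_i^{h,j_*}.$$

We first show that the norm of $m^\sharp$ is essentially at most $\|e\|$. The difference $m-m^\sharp$ has three parts, each of which is controlled by Lemma 1.

- The measure $\pi$ and the blocks with $j<J$ have total variation at most $C(2^{JH}\|e\|+Jz)\le CJ2^{JH}V$. Their inner product with $m^\sharp$ is at most $CJ2^{JH-\theta J^2}V^2\le V^2/J^2$ in modulus.
- The blocks with $J\le j<h$ and the corrections $\pi_h^+$ have an inner product with $m^\sharp$ of modulus at most $C\tilde\alpha_h^2\le CV^2/J^2$.
- The blocks with $j\ge j_*$ and the corrections $\pi_{j_*}^+$ have a total $\|\cdot\|_{\mathrm L}$-norm of at most $Cr_{j_*}^H\|\tilde w\|_{\mathcal M}\le C\sigma$.

It follows that $\|m^\sharp\|_{\mathrm L}^2\le(\|e\|+C\sigma)\|m^\sharp\|_{\mathrm L}+CV^2/J^2$. Lemma 3 then gives

$$\Big(\sum_i\|m_i^{h,j_*}\|_{\mathrm L}^2\Big)^{1/2}\le(1+o(1))\|e\|+C\sigma+r_J^Hz.\tag{29}$$

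Next, let

$$F_i=\sup\big\{\varsigma_i\langle m'(\cdot-\tau_i),B^N\rangle:\ m'\in\mathcal C(Q_{J^2,j_*}),\ \|m'\|_{\mathrm L}\le1\big\}.$$

Distributing a positive measure over the vertices of fine dyadic cells, with multilinear weights, preserves its mass and barycenter and keeps it in $Q_{J^2,j_*}$. Since $B^N$ and $t\mapsto\rho_t$ are continuous, $F_i$ is the increasing limit of the same supremum over dyadic grids. By Jensen's inequality, replacing $B^N$ by $B$ can only increase its second moment. Lemma 3 and Proposition 1 thus give

$$\mathbb EF_i^2\le(1+o(1))\,\mathfrak d_{j_*-J^2}=(\kappa+o(1))n.$$

Each $F_i$ is a $1$-Lipschitz function of the noise, so its variance is at most $1$. Hence $(\sum_iF_i^2)^{1/2}\le\sqrt{\kappa Kn}+o(\sqrt n)$ with probability tending to one.

On the intersection of this event with (27), we bound $\langle m^\sharp,B^N\rangle$ by the Cauchy–Schwarz inequality and (29). We bound $\langle m-m^\sharp,B^N\rangle$ by (26) with $l=2J^2$. Then (19), (20), and (23) give

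$$x^2+\lambda z\le\sigma\big(\sqrt{\kappa Kn}+o(\sqrt n)\big)\|e\|+C\sigma^2\sqrt n+C\sigma\big(b+\sqrt n\,r_J^H\big)z.$$

The last term is $o(\lambda)z$, and $\|e\|\le x+C\sigma$. Therefore $x\le\sigma(\sqrt{\kappa Kn}+o(\sqrt n))$ with probability at least $1/2$, and (22) proves (8). ∎

### F. Proof of Theorem 3

Let $\mathcal R$ be the last term of (9). We claim that $\mathbb E\mathcal R=o(\sigma^2n)$.

If $\mathbb E[K^2\Delta^{-2H}]<\infty$, then $\mathbb E\mathcal R=O(\lambda^2)$. In the compound-Poisson case, $2H\le d$, and the conditional probability that $\Delta\le t<1$, given $K$ and the amplitudes, is at most $CK^2t^d$. We use the first argument of the minimum when $\Delta^d\le\lambda$ and the second otherwise. This gives

$$\mathbb E\mathcal R\le C\lambda^2\,\mathbb E[AK^2]+C\lambda^2\log(1/\lambda)\,\mathbb E[K^4]=O(\Lambda^2\sigma^2n),$$

which proves the claim.

By (9), the conditional error given $s$, minus $\mathcal R$ and divided by $\sigma^2n$, is bounded above by the integrable variable $C(1+K+A)^2$. The reverse Fatou lemma and (8) give

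$$\mathrm{MSE}(f_{\rm TV})\le(\kappa\,\mathbb E[K]+o(1))\sigma^2n.$$

The estimators $f_{\rm TV}$ and $\tilde s_{\rm TV}$ differ by $O(\sigma)$ in root mean square, and $\tilde s_{\rm TV}$ competes in both infima of (10). Theorem 1 supplies the matching lower bounds. ∎

### G. Proof of Proposition 3

Randomization cannot improve on the MMSE. By adding independent noise orthogonal to the range of $\mathrm S$, we may thus assume that we observe $f+\sigma W$, where $f=\mathrm Ps$ and $\|f-s\|\le C\sigma A$.

Let $\Sigma_{K,l}$ be the set of splines with $K$ knots and $\Xi\le2^l$. Two of its elements $s',s''$ at distance $r$ satisfy, after relabeling,

$$|a_i'-a_i''|+\|\rho_{\tau_i'}-\rho_{\tau_i''}\|\le2^{Cl}r.\tag{30}$$

This is trivial if $r\ge2^{-C_0l}$. Otherwise, for $C_0$ large, testing $\mathrm L(s'-s'')$ against a cutoff supported in $\tau_i'+Q_{l+4}$ shows that this cube contains a knot of $s''$. A cutoff twice as wide, equal to $1$ on that cube, isolates the two knots. Testing against it and multiplying by it are operations of norm at most $2^{Cl}$ for $\|\cdot\|_{\mathrm L}$, which gives (30).

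By Parseval's relation, $\|\rho_u-\rho_0\|\asymp|u|^{\min(H,1)}$, with an extra factor $\sqrt{\log(1/|u|)}$ when $H=1$. Covering the parameter region (30) shows that a maximal $\sigma$-separated net of $\Sigma_{K,l}$ has at most $(2^lt)^{CK}$ points in any ball of radius $t\sigma$, for $t\ge2$.

Give the points of this net the penalty $\operatorname{pen}=C_1\sigma^2(K+1)l$. Over the union of all nets, minimize

$$\|s'\|^2-2\langle f,s'\rangle-2\sigma W(s')+\operatorname{pen}(s').$$

Let $s_0$ be a net point within $\sigma$ of $s$, with $l=\lceil\log_2\Xi\rceil$. Set $r(s')^2=\|s'-s_0\|^2+\operatorname{pen}(s')$, and suppose that $r(s')^2\ge64(\|f-s_0\|^2+\operatorname{pen}(s_0))$. Then $s'$ can be preferred to $s_0$ only if $2\sigma W(s'-s_0)\ge r(s')^2/2$, an event of probability at most $\exp(-r(s')^2/(32\sigma^2))$.

For $C_1$ large, the counting bound and $K\le2^l$ give

$$\sum_{s'}r(s')^2\,e^{-r(s')^2/(32\sigma^2)}\le C\sigma^2.$$

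A minimizer therefore exists almost surely, and its conditional mean-square error is at most $C\sigma^2(A^2+(K+1)l)$. Averaging over $s$ concludes the proof. ∎

### H. Proof of Proposition 4

We keep the notation of Appendix E, with $\Lambda=1$. Let $q(t)$ be the squared distance from $t$ to the knots. Choose a smooth $\chi$ with $\chi(\tau_i)=\varsigma_i$ and $|\chi|\le1-cq$. Then

$$\|\tilde w\|_{\mathcal M}-A=\|\tilde w\|_{\mathcal M}-\langle\tilde w,\chi\rangle+\langle m,\chi\rangle\ge c\int q\,\mathrm d|\tilde w|-C\|e\|.$$

Let $B'$ be the part of $B$ whose frequencies are measured and satisfy $|k|\ge N$. Then $W(\mathrm Pe)\le X\|e\|+\langle m,B'\rangle$.

For $H>2$, the band estimates in the proof of Lemma 4, taken with a large moment, are summable in $C^2$. Given $\eta>0$, we can thus fix $N$ such that $\|B'\|_{C^2}\le\eta$ and $X\le C$ with probability at least $1/2$.

On this event, subtract from $B'$ a combination of fixed smooth functions that matches its values and gradients at the knots. The remainder is bounded by $C\eta q$, so that

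$$\langle m,B'\rangle\le C\|e\|+C\eta\int q\,\mathrm d|\tilde w|.$$

For $\eta$ small, (19) gives $x^2\le C\sigma\|e\|$. Step 1 of Appendix E holds with $b$ replaced by $\|B'\|_\infty$ and $Y$ by $0$. It gives $\|e\|\le x+C\sigma$ on the same event, and $\mathbb E\|m\|_{\mathcal M}^2\le C$. The claim follows from (22) and (19). ∎
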